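# Noise tails that identify linear acyclic models with latent confounders under unknown selection with overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussianity can identify a causal graph despite latent confounders, but the existing guarantees assume an unbiased sample. This paper lets each unit enter the sample with a probability that is an unknown function of all observed and latent variables. Suppose that this probability is bounded away from zero. Suppose also that the cumulant generating function of each external influence and confounder is finite everywhere and is not within a constant of any polynomial. We prove that, for almost all coefficients, the true graph is the unique explanation with the fewest confounders and, among those, the fewest edges. Any finite number of confounders is allowed, and a parent and its child may share them. The noise condition is sharp among log-concave laws: every such law that violates it lets selection reverse a causal direction on an open set of coefficients. Under conditions comparing the tails of different sources, identifiability extends to logistic selection with light-tailed noise, and to exponential, stretched exponential and power tails. In the light-tailed case, given a lower bound on the selection probability, we also estimate the mixing directions consistently. The error can be unavoidably of order $1/\log n$.

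**Keywords:** Causal discovery, Latent confounders, Selection bias, Identifiability

## 1. Introduction

Two variables can be dependent in observational data because one causes the other, because they have a hidden common cause, or because both affect whether a unit is recorded. A causal discovery method should therefore tolerate confounding and selection at the same time. FCI [1] does so. However, it uses only conditional independence, so it cannot orient the edge between two variables observed alone.

Methods based on causal functional models can identify more. LiNGAM [2] recovers the whole graph of a linear non-Gaussian acyclic model, and Hoyer et al. [3] added latent confounders to that model. Maeda and Shimizu [4] proposed repetitive causal discovery (RCD), which aims to display the confounded pairs, as FCI does, and to orient the other pairs. Wang and Drton [5] proved exact recovery when no parent and child are confounded. General confounding has been treated by overcomplete independent component analysis (ICA) [6, 7] and by higher-order cumulants [8, 9]. These guarantees assume that the sample follows the population distribution. Selection generally makes the external influences dependent, which destroys the residual independences and cumulant identities on which the methods rely.

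Results that go beyond conditional independence under selection restrict its mechanism. Zhang et al. [10] study two variables when selection depends only on the effect. Dai et al. [11] derive rank constraints for Gaussian models with latent variables and linear selection. Qiu et al. [12] use score matching under hard selection. When the selection probability is only assumed to lie between two bounds, even the population mean is identified only up to an interval [13].

This paper shows that the causal graph of the RCD model can nevertheless be identified exactly in that last setting. Bounded selection changes the cumulant generating function by a bounded amount. This can change every cumulant, but it cannot hide the behavior of the function at large arguments.

Several ingredients come from earlier work. Identification from the tails of a selected sample is an established idea in econometrics [14, 15]. Isolating one source by finite differences is the classical proof of the Darmois–Skitovich theorem and of ICA identifiability [16, 17]. We combine it with a stability theorem of Whitney and Hyers [18, 19]; such theorems have been used for small perturbations of Gaussian characterizations [20]. Bounded sources have been separated through their support [21], and the single large jump of heavy-tailed sources has been used for causal discovery without selection [22].

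The contributions are the following.

- Under an overlap condition and one of four tail conditions, every explanation of the selected data contains all directions of the true mixing matrix. No form is assumed for the selection function or for the noise of the competing explanation (Theorem 2).
- Under the same conditions and for almost all coefficients, the simplest explanation has the true graph. In particular, it has the true confounded pairs and causal directions (Theorem 3).
- For light tails and a known overlap bound, we give a consistent estimator of the directions, rates for two noise families, and a lower bound of order $1/\log n$ (Theorem 4 and Proposition 1).
- Among log-concave laws, our condition on the cumulant generating function cannot be weakened (Theorem 5).

## 2. Problem definition

### 2.1. Data generation process

The population follows the structural equations of [3, 4]:

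$$x=Bx+\Lambda f+e. \tag{1}$$

Here $x$ collects $p\ge2$ observed variables, $f$ collects $q\ge0$ latent confounders, and the graph of $B$ is acyclic. The $m=p+q$ *sources* $s=(e,f)$ are independent and nonconstant. Every column of $\Lambda$ has at least two nonzero entries, and no two columns are parallel; otherwise sources can be merged. With $W=I-B$,

$$x=As,\qquad A=W^{-1}[\,I\ \ \Lambda\,].$$

The columns $a_1,\dots,a_m$ of $A$ span distinct lines, and $\mathcal L$ denotes the set of these lines. The population law of $x$ is $\mu$.

A unit is recorded with probability $w(s)$, where $w$ is an unknown measurable function. The data are independent draws from the law $\mu_S$ of $x$ given that the unit is recorded. Some restriction on $w$ is needed. If two models have positive densities $g$ and $g'$, then $w=\min(1,g'/g)$ and $w'=\min(1,g/g')$ give them the same $\mu_S$.

**Definition 1.** Selection has *strict overlap* if $w\ge1/\Gamma$ for some finite $\Gamma$. It has *weak overlap* if $E[w^{-r}]<\infty$ for every $r>0$.

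Let $K_j(r)=\log E e^{rs_j}$. The cumulant generating functions of $\mu$ and $\mu_S$ are

$$K(t)=\sum_{j=1}^mK_j(a_j^\top t),\qquad H(t)=\log E_{\mu_S}e^{t^\top x}.$$

**Definition 2.** A source is *strongly non-Gaussian* if $K_j$ is finite on $\mathbb R$ and $K_j-\varphi$ is unbounded for every polynomial $\varphi$.

Every nonconstant bounded variable is strongly non-Gaussian, because $K_j$ grows linearly with different slopes at $\pm\infty$. Adding independent Gaussian noise preserves the property. For the generalized normal density proportional to $e^{-|s|^\alpha}$ with $\alpha>1$, Laplace's method gives

$$K_j(r)=c|r|^\beta+\tfrac{\beta-2}{2}\log|r|+O(1),\qquad \beta=\tfrac{\alpha}{\alpha-1},\quad |r|\to\infty. \tag{2}$$

This law is therefore strongly non-Gaussian unless $\alpha=2$.

We assume that the true model satisfies one of the following conditions. The first is the main case, and it imposes no relation between different sources.

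**(a) Light tails.** Overlap is strict, and every source is strongly non-Gaussian.

**(b) Light tails of a common order.** Overlap is weak, and every $K_j$ is finite. For some $\beta\ge1$, every limit $\kappa_j(r)=\lim_{\rho\to\infty}\rho^{-\beta}K_j(\rho r)$ exists, is finite, and is not a polynomial in $r$.

**(c) Exponential or stretched exponential tails.** Overlap is weak, and $-\log\Pr(|s_j|>R)=(\gamma_j+o(1))R^\alpha$, with $\gamma_j>0$ and a common $\alpha\in(0,1]$. For each $j$, the $j$th coordinate vector is the only minimizer of $\sum_i\gamma_i|z_i|^\alpha$ subject to $Az=a_j$.

**(d) Power tails.** Overlap is strict, and $\Pr(|s_j|>R)=R^{-\alpha_j+o(1)}$, with $0<\max_j\alpha_j<2\min_j\alpha_j$.

The growth condition in (b) holds if all sources are bounded. It also holds if all are generalized normal with a common shape $\alpha>1$ outside $\{2,4/3,6/5,\dots\}$. When all $K_j$ are finite, weak overlap includes logistic selection with any Lipschitz score of $s$.

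The last part of (c) says that no source is too weak relative to the others. For example, let all sources have the same law, and let the confounders act on disjoint pairs with loadings $|\lambda_1|,|\lambda_2|\le1$ and $|\lambda_1|^\alpha+|\lambda_2|^\alpha>1$. The requirement then follows from the subadditivity of $|\cdot|^\alpha$. This covers the cubed Gaussian simulations of [4] whenever no two confounders share a child.

### 2.2. Research goals

An *explanation* of $\mu_S$ is a model of the form (1), together with a selection function, whose selected law is $\mu_S$. We require strict overlap of explanations under (a) and (d), and weak overlap under (b) and (c). Their source laws, numbers of confounders and overlap constants are unrestricted. Primes mark the objects belonging to an explanation.

The first goal is to determine $\mathcal L$ from $\mu_S$. The second is to determine the graph of $(B,\Lambda)$ up to the labels of the confounders. This graph contains both outputs sought by RCD: the pairs that share a confounder, and the directed edges between the remaining pairs.

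## 3. Proposed method

### 3.1. The framework

The method has three steps. (1) It finds $\mathcal L$ as the smallest set of lines compatible with $\mu_S$. In the light-tailed case, a difference of $K$ in a direction orthogonal to $a_j$ removes source $j$, so differencing once per line leaves only the effect of selection. (2) It chooses, among the finitely many coefficient patterns with these lines, the one with the fewest edges. (3) For finite samples, it replaces $H$ by its empirical version on a ball that grows with the sample size.

Conditions (a)–(d) are unchanged by rescaling the sources. In Sections 3.2 and 4.1 we therefore take all mixing columns to have unit length.

### 3.2. Finding the directions of the sources

Write $\Delta_vF(t)=F(t+v)-F(t)$. We first quote the stability theorem used below [18, 19].

**Theorem 1.** *For every $k$ there is a constant $C_k$ with the following property. If $\varphi:\mathbb R\to\mathbb R$ is continuous and $|\Delta_h^k\varphi(r)|\le M$ for all $r,h$, then $\varphi$ is uniformly within $C_kM$ of a polynomial of degree less than $k$.*

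Lemma 1 states what selection preserves.

**Lemma 1.** *Under strict overlap, $\Gamma^{-1}\mu\le\mu_S\le\Gamma\mu$. In particular, $|H-K|\le\log\Gamma$ wherever either function is finite. Under weak overlap, for each $\theta\in(0,1)$ there are constants $C,C_\theta$ such that every measurable $F$ satisfies*

$$E_{\mu_S}e^F\le C\,E_\mu e^F,\qquad E_\mu e^{\theta F}\le C_\theta\,(E_{\mu_S}e^F)^\theta. \tag{3}$$

*Proof.* We have $d\mu_S/d\mu=E[w\mid x]/Ew$. This gives the first claim and the first inequality in (3). By Hölder's inequality,

$$Ee^{\theta F}=E[(we^F)^\theta w^{-\theta}]\le(E[we^F])^\theta\,(Ew^{-\theta/(1-\theta)})^{1-\theta},$$

and $E[we^F]\le E_{\mu_S}e^F$. ∎

For unit vectors $u_1,\dots,u_k$, define

$$D_R(F;u_1,\dots,u_k)=2^{-k}\sup\Big\{|\Delta_{v_1}\cdots\Delta_{v_k}F(t)|:\ v_l\perp u_l,\ |t|+\sum_l|v_l|\le R\Big\}.$$

This quantity vanishes when $F$ is a sum of functions of the individual $u_l^\top t$. Replacing $F$ by $\tilde F$ changes it by at most $\sup_{|t|\le R}|F-\tilde F|$. Appending a vector to the list does not increase it.

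Let $d(a,u)$ be the sine of the angle between two lines, which is a metric on lines. Let

$$\omega_k(\varphi;R)=\sup\{|\Delta_h^k\varphi(r)|:\ |r|,|h|\le R\}.$$

Lemma 2 shows that $D_R$ detects a missing line, and it measures by how much the line is missed.

**Lemma 2.** *Let $F(t)=\sum_{j=1}^m\varphi_j(a_j^\top t)$, with continuous $\varphi_j$ and pairwise nonparallel unit vectors $a_j$. There is $c>0$, depending only on $k$ and the $a_j$, such that for all $j$, all $R>0$ and all unit vectors $u_1,\dots,u_k$,*

$$\omega_{k+m-1}(\varphi_j;cR)\prod_{l=1}^kd(a_j,u_l)\le2^{m-1+2k}D_R(F;u_1,\dots,u_k). \tag{4}$$

*Proof.* Fix $j$. We may assume that every $d_l=d(a_j,u_l)$ is positive. For $i\ne j$, choose $z_i\perp a_i$ with $a_j^\top z_i=1$. For each $l$, choose $y_l\perp u_l$ with $a_j^\top y_l=1$ and $|y_l|=1/d_l$. Put $N_l=\lceil1/d_l\rceil\le2/d_l$ and $v_l=hy_l/N_l$, so that $|v_l|\le|h|$.

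The operator $\Delta_{hz_i}$ removes the $i$th summand of $F$. Hence

$$\Big(\prod_{i\ne j}\Delta_{hz_i}\prod_l\Delta_{v_l}\Big)F(ra_j)=\Big(\Delta_h^{m-1}\prod_l\Delta_{h/N_l}\Big)\varphi_j(r). \tag{5}$$

The left side has absolute value at most $2^{m-1+k}D_R$ whenever $|r|+|h|(k+\sum_{i\ne j}|z_i|)\le R$.

Next, $\Delta_h\varphi(r)=\sum_{i=0}^{N-1}\Delta_{h/N}\varphi(r+ih/N)$. Thus $\Delta_h^{k+m-1}\varphi_j(r)$ is a sum of $\prod_lN_l$ terms of the form (5), evaluated within $k|h|$ of $r$. This proves (4) with $c=(1+2k+\sum_{i\ne j}|z_i|)^{-1}$. Finally, take the smallest $c$ over $j$. ∎

**Theorem 2.** *If the true model satisfies one of (a)–(d), then every explanation of $\mu_S$ has $\mathcal L'\supseteq\mathcal L$.*

*Proof.* Let the explanation have columns $a'_1,\dots,a'_k$. Suppose that none is parallel to $a_j$.

**Case (a).** By Lemma 1, $K'$ is finite and $|K-K'|\le\log(\Gamma\Gamma')$. Independence implies that each $K'_l$ is finite and that $K'(t)=\sum_lK'_l(a_l'^\top t)$. Therefore

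$$D_R(K;a'_1,\dots,a'_k)\le\log(\Gamma\Gamma')\quad\text{for all }R.$$

By Lemma 2, the differences of $K_j$ of order $k+m-1$ are bounded on $\mathbb R$. By Theorem 1, $K_j$ is within a constant of a polynomial. This contradicts (a).

**Case (b).** Put $\Phi(t)=\sum_i\kappa_i(a_i^\top t)$. Each $\kappa_i$ is positively homogeneous of degree $\beta$, and hence continuous. By (3),

$$\theta^{-1}K(\theta t)-O(1)\le H(t)\le K(t)+O(1).$$

Replace $t$ by $\rho t$ and divide by $\rho^\beta$. Letting $\rho\to\infty$ and then $\theta\to1$ gives $\rho^{-\beta}H(\rho t)\to\Phi(t)$. For the explanation, (3) gives

$$H(t)-O(1)\le K'(t)\le\theta H(t/\theta)+O(1).$$

So $K'$ is finite, and in the same way $\rho^{-\beta}K'(\rho t)\to\Phi(t)$.

If $v_l\perp a'_l$ for all $l$, then $\Delta_{v_1}\cdots\Delta_{v_k}$ annihilates $t\mapsto K'(\rho t)$ for every $\rho$. It therefore annihilates $\Phi$, so $D_R(\Phi;a'_1,\dots,a'_k)=0$. By Lemma 2 and Theorem 1 with $M=0$, $\kappa_j$ is a polynomial. This contradicts (b).

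**Case (c).** Define

$$N(x)=\min_{Az=x}\sum_i\gamma_i|z_i|^\alpha,\qquad N'(x)=\min_{A'z=x}\sum_lN(z_la'_l).$$

Both functions are even, subadditive and positively homogeneous of degree $\alpha$. Call a function $F\ge0$ *tame* if $Ee^{\theta F(x)}<\infty$ for all $\theta<1$. By (3), this property is the same under $\mu$, $\mu_S$ and $\mu'$.

Suppose that $F\in\{N,N'\}$ is tame, and let $y$ be one summand $a_is_i$ or $a'_ls'_l$ of $x$. Then

$$Ee^{\theta F(y)}<\infty\quad\text{for all }\theta<1. \tag{6}$$

Indeed, Fubini's theorem gives $Ee^{\theta F(y+v)}<\infty$ for some fixed value $v$ of the other summands, and $F(y)\le F(y+v)+F(v)$.

The function $N$ is tame because $N(x)\le\sum_i\gamma_i|s_i|^\alpha$. In the explanation, $N'(x)\le\sum_lN(a'_ls'_l)$, so (6) and independence show that $N'$ is tame. Applying (6) to $N'$ gives $E\exp(\theta N'(a_j)|s_j|^\alpha)<\infty$ for all $\theta<1$. The tail of $s_j$ then forces $N'(a_j)\le\gamma_j$.

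Consequently there are scalars $z_l$ and vectors $y_l\in\mathbb R^m$ with

$$\sum_lz_la'_l=a_j,\qquad Ay_l=z_la'_l,\qquad\sum_l\sum_i\gamma_i|y_{li}|^\alpha\le\gamma_j.$$

By subadditivity and the uniqueness in (c), $\sum_ly_l$ is the $j$th coordinate vector. Thus $\sum_l|y_{lj}|^\alpha\ge1$, and so $y_{li}=0$ for all $i\ne j$. For an index $l$ with $y_{lj}\ne0$, we obtain $z_la'_l=y_{lj}a_j$. This contradicts the choice of $j$.

**Case (d).** By Lemma 1, $\mu$ and $\mu'$ are within a constant factor of each other. With $\alpha=\min_i\alpha_i$, it follows that $\mu'(|x|>R)\le R^{-\alpha+o(1)}$.

Choose $M$ so that, in either model, the sum of all summands of $x$ except any given one has norm at most $M$ with probability at least $1/2$. Then

$$\Pr(|s'_l|>R)\le2\mu'(|x|>R-M)\le R^{-\alpha+o(1)}.$$

Let $E_R$ be the set of points of norm greater than $R$ within distance $M$ of the line of $a_j$. We have $\mu(E_R)\ge\frac12\Pr(|s_j|>R+M)=R^{-\alpha_j+o(1)}$.

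Put $\delta=\min_ld(a_j,a'_l)>0$. For large $R$, every point of $E_R$ is at distance at least $\delta R/2$ from every line in $\mathcal L'$. Reaching such a point requires at least two of the $|s'_l|$ to exceed $\delta R/(4k)$. Hence $\mu'(E_R)\le R^{-2\alpha+o(1)}$, which contradicts $\alpha_j<2\alpha$. ∎

### 3.3. Identifying the graph and the confounded pairs

Divide each column of $\Lambda$ by one of its nonzero entries. The *free coefficients* are the other nonzero entries of $\Lambda$ and the nonzero entries of $B$. We call them *generic* if they are algebraically independent over $\mathbb Q$. This property does not depend on which entries were used for division, and it holds for Lebesgue-almost all coefficients on any graph.

Without selection, the uniqueness of the sparsest graph is known [8, 9]. We include a proof that uses only $\mathcal L$.

**Lemma 3.** *Suppose that two models have the same lines and that the first has generic coefficients. Then the second has at least as many edges as the first. If the numbers are equal, the graphs are equal up to the labels of the confounders.*

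*Proof.* Both models have $q$ confounders. The free coefficients of a model generate the same field as the ratios of entries within the columns of $A$, because $W^{-1}$ has unit diagonal. This field depends only on $\mathcal L$, and its transcendence degree is the number of edges of the first model minus $q$. This proves the inequality. In the case of equality, the second model is generic too, and we assume this from now on.

In a generic model, the support of a column of $A$ is the set of observed descendants of its source. The set consisting of $x_j$ and its descendants is thus the smallest column support containing $j$. The two models therefore have the same ancestor relation, and $T=W'W^{-1}$ is unit triangular in a common causal order.

Column $j$ of $T$ is parallel to a column of $[\,I\ \ \Lambda'\,]$ and has $j$th entry $1$. It is therefore either the $j$th coordinate vector or the loading vector of a confounder $\sigma(j)$ of the second model, normalized at entry $j$. The partial map $\sigma$ is injective.

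We have $W=T^{-1}W'$. The confounders of the first model occupy the remaining lines. Up to scale, their loading vectors are $T^{-1}\lambda'_g$ for $g$ outside the image of $\sigma$, and column $j$ of $T^{-1}$ for $j$ in the domain of $\sigma$.

The nonzero off-diagonal entries of $T$ and $W'$, together with the free entries of these $\lambda'_g$, are algebraically independent. Use the finite expansion $T^{-1}=I-(T-I)+(T-I)^2-\cdots$, and compare the terms of lowest degree in the entries of $T-I$. This gives

$$\operatorname{supp}W\supseteq\operatorname{supp}W',\qquad\operatorname{supp}(T^{-1}\lambda'_g)\supseteq\operatorname{supp}\lambda'_g,\qquad\operatorname{supp}T^{-1}\supseteq\operatorname{supp}T.$$

After matching the confounders in this way, the second graph is a subgraph of the first. They have the same number of edges, so they are equal. ∎

**Theorem 3.** *Suppose that the true model satisfies one of (a)–(d).*

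1. *Every explanation has at least $q$ confounders. The matrices $B'$ occurring in explanations with exactly $q$ confounders form the same finite set as when $\mu$ is observed without selection.*
2. *If the coefficients are generic, then every explanation with the fewest confounders and, among those, the fewest edges has the true graph. In particular, it has the true confounded pairs and the true directed edges, including those between confounded pairs.*

*Proof.* By Theorem 2, an explanation has at least $p+q$ lines, and it has exactly $q$ confounders if and only if $\mathcal L'=\mathcal L$. The same argument applies when $w=w'=1$. Conversely, any coefficients with lines $\mathcal L$ reproduce $\mu$ after permuting and rescaling the true sources, and then reproduce $\mu_S$ with the true selection function. The matrix $B'$ is determined by the choice of $p$ of the lines as the columns of $(I-B')^{-1}$, so there are finitely many possibilities. The second claim follows from Lemma 3. ∎

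### 3.4. Estimating the directions

Algorithm 1 treats condition (a) with a known bound $\Gamma$. It does not need the number of confounders, and it estimates neither the selection function nor the source laws.

**Algorithm 1: Extract the directions of the sources**

*Input:* samples $x^{(1)},\dots,x^{(n)}$, a bound $\Gamma$ and a radius $R$.

1. Set $\hat H(t)=\log\big(n^{-1}\sum_ie^{t^\top x^{(i)}}\big)$ and $k=1$.
2. If there are unit vectors with $D_R(\hat H;u_1,\dots,u_k)\le1+\log\Gamma$, return any such list.
3. Otherwise, increase $k$ by one and repeat step 2.

The algorithm stops. Indeed, $\hat H$ is Lipschitz with constant $L=\max_i|x^{(i)}|$, and one of the $k$ steps has length at most $R/k$, so $D_R\le LR/k$. Step 2 is a nonconvex search, and we make no claim about its running time.

## 4. Performance evaluation

We evaluate the method mathematically, first for finite samples and then for noise that violates condition (a).

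### 4.1. Performance on finite samples

Put $\omega(R)=\min_j\omega_{2m-1}(K_j;R)$. Under (a), Theorem 1 gives $\omega(R)\to\infty$.

**Theorem 4.** *Assume (a), with $\Gamma$ known. There are $c,C>0$, depending only on $A$, with the following property. If $\omega(cR)\ge C(1+\log\Gamma)$ and*

$$\sup_{|t|\le R}|\hat H(t)-H(t)|\le1, \tag{7}$$

*then Algorithm 1 returns exactly $m$ vectors, and after reordering*

$$\max_jd(a_j,u_j)\le\frac{C(1+\log\Gamma)}{\omega(cR)}.$$

*This has the following consequences.*

1. *The algorithm is consistent if $R\to\infty$ sufficiently slowly.*
2. *If the sources satisfy the growth condition in (b), then $R=(\varepsilon\log n)^{1/\beta}$ gives error $O_p(1/\log n)$ for sufficiently small $\varepsilon>0$.*
3. *Suppose that the sources are bounded. Suppose also that, for some $c_0>0$ and $\eta\ge0$, each has probability at least $c_0h^\eta$ within distance $h$ of each endpoint of its support, for all $h\in(0,1]$. Then $R=n^\varepsilon$ gives error $O_p(n^{-\varepsilon})$ for $0<\varepsilon<1/(p+2\eta m)$.*

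*Proof.* Under (7), $|\hat H-K|\le1+\log\Gamma$ on the ball. The true list therefore passes step 2, so $k\le m$. Extend the returned list to length $m$ by repeating $u_1$. Then $D_R(K;u_1,\dots,u_m)\le2(1+\log\Gamma)$, and Lemma 2 gives

$$\prod_{l=1}^md(a_j,u_l)\le\xi:=\frac{2^{3m}(1+\log\Gamma)}{\omega(cR)}\quad\text{for every }j.$$

Let $\delta=\frac12\min_{i\ne j}d(a_i,a_j)$, and take $C=2^{3m+1}\delta^{-m}$, so that $\xi<\delta^m$. Each $a_j$ then has some $u_l$ at distance less than $\delta$, and different $j$ require different lines. Hence $k=m$, and this matching is a bijection. The other $m-1$ factors in the product exceed $\delta$, so $d(a_j,u_j)\le\xi\delta^{1-m}$.

For fixed $R$, the law of large numbers and convexity show that (7) has probability tending to one. This proves consequence 1. For the other two, Chebyshev's inequality gives

$$\Pr\big(|\hat H(t)-H(t)|>\log2\big)\le4n^{-1}e^{H(2t)-2H(t)}. \tag{8}$$

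If $H$ and $\hat H$ are $L$-Lipschitz on the ball, then (7) follows from $|\hat H-H|\le\log2$ on a $1/(10L)$-net. Such a net has $O((RL)^p)$ points.

In consequence 2, $|H(t)|=O(1+|t|^\beta)$, so (8) is $O(n^{-1/2})$ on the ball when $\varepsilon$ is small. By convexity, $H$ is $O(\log n)$-Lipschitz there. Since $E_{\mu_S}e^{2|x|}<\infty$, we have $\max_i|x^{(i)}|\le\log n$ with probability tending to one. A union bound now proves that (7) has probability tending to one. Because $\kappa_j$ is homogeneous and not a polynomial, $\Delta_h^{2m-1}\kappa_j(r)\ne0$ for some $|r|,|h|\le1$. Thus $\omega(R)\ge c'R^\beta$ for large $R$, which gives the rate.

In consequence 3, taking $h=1/|r|$ for $|r|\ge1$ shows that $K_j(2r)-2K_j(r)\le2\eta\log(1+|r|)+O(1)$. Both Lipschitz constants are bounded. Hence (7) fails with probability $O(R^{p+2\eta m}/n)$. Bounded sources satisfy the growth condition with $\beta=1$, so $\omega(R)\ge c'R$ for large $R$. ∎

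The logarithmic rate cannot be improved uniformly, even without confounders and with a known noise law.

**Proposition 1.** *Let $x_1=e_1$ and $x_2=bx_1+e_2$, with noise densities proportional to $e^{-|s|^\alpha}$ and $\alpha>1$. Fix $\Gamma>1$. There is $\varepsilon>0$ such that the coefficients $b$ and $b+\varepsilon/\log n$, with suitable selection functions $w_n,w'_n\ge1/\Gamma$, give laws of $n$ samples whose total variation distance tends to zero.*

*Proof.* Let $g$ and $g'$ be the two population densities, and put

$$E=\{x:\ |x_1|^\alpha\le3\log n,\ |x_2-bx_1|^\alpha\le3\log n\}.$$

For large $n$, the mean value theorem gives $|\log(g/g')|\le3\alpha2^{\alpha-1}\varepsilon$ on $E$. Choose $\varepsilon$ so that this is at most $\log\Gamma$. Set $w_n=\min(1,g'/g)$ and $w'_n=\min(1,g/g')$ on $E$, and set both to $1$ elsewhere. Then $w_ng=w'_ng'$ on $E$.

For large $n$, in either model, $E$ contains the event that both noise variables satisfy $|e_i|^\alpha\le2\log n$. Its complement thus has probability $O(n^{-2})$. The selected laws are at total variation distance $O(n^{-2})$, and their $n$-fold products are at distance $O(1/n)$. ∎

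### 4.2. Performance limits for other noise laws

A density within a constant factor of a Gaussian density is not strongly non-Gaussian, and bounded selection can make it exactly Gaussian. Definition 2 also excludes laws that are far from Gaussian. These include laws with exponential tails, and the log-concave density proportional to

$$z^{-1/3}\exp(-\tfrac34z^{4/3}),\qquad z=\max(1,|s|),$$

whose cumulant generating function is $r^4/4+O(1)$ by Laplace's method. We show that every excluded log-concave law is a real obstruction. The main step is a converse of Lemma 1.

We use two standard facts. Surjective linear images of log-concave densities are log-concave [23]. Also, there is $c_p\in(0,1)$ such that every log-concave density on $\mathbb R^p$ with mean zero and identity covariance satisfies [24, 25]

$$c_p\,1\{|x|\le c_p\}\le g(x)\le c_p^{-1}e^{-c_p|x|}. \tag{9}$$

**Lemma 4.** *Suppose that two log-concave densities on $\mathbb R^p$ have everywhere finite cumulant generating functions with bounded difference. Then the densities are within a constant factor of each other almost everywhere.*

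*Proof.* Write $\asymp$ for equality up to factors depending only on $p$. For a density satisfying (9), $K$ is bounded on $|t|\le c_p/2$, and $K(t)\ge c_p|t|/2-O(1)$. Hence

$$g(0)\asymp\int e^{-K(t)}\,dt. \tag{10}$$

An invertible linear map of $x$ divides both sides by the absolute value of its determinant. Thus (10) holds for every log-concave density with mean zero.

Now let $g$ be either density in the lemma, and let $x$ be interior to its support. The supremum $K^*(x)=\sup_t\{t^\top x-K(t)\}$ is attained at a point $\tau$ with $\nabla K(\tau)=x$. The density $y\mapsto e^{\tau^\top(x+y)-K(\tau)}g(x+y)$ is log-concave and has mean zero. Its cumulant generating function is $t\mapsto K(\tau+t)-K(\tau)-t^\top x$. Applying (10) to it gives

$$g(x)\asymp e^{-2K^*(x)}\int e^{t^\top x-K(t)}\,dt.$$

Changing $K$ by at most $M$ changes the right side by a factor of at most $e^{3M}$. Finally, the two supports coincide, because both are closed convex sets with support function $\lim_{\rho\to\infty}K(\rho t)/\rho$. ∎

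**Theorem 5.** *Let $\nu$ be a law with a log-concave density that is not strongly non-Gaussian. For some $q$, there is a nonempty open set of coefficients and source scales for the model $x_1\to x_2$ with $q$ confounders and sources of law $\nu$ up to scale, with the following property. Its population law is exactly the selected law, under strict overlap, of a model $x_2\to x_1$ with $q$ confounders and sources of law $\nu$ up to scale.*

*Proof.* Take pairwise nonparallel vectors $a_1,\dots,a_N\in\mathbb R^2$ off the coordinate axes. Appending the column $(0,\delta)^\top$, with $\delta>0$, gives a model $x_1\to x_2$ with $N-1$ confounders: assign $a_1$ to $e_1$ and the appended column to $e_2$. Appending $(\delta,0)^\top$ instead gives a model $x_2\to x_1$. Give every column an independent source of law $\nu$.

It suffices to make the two densities $g$ and $g'$ agree within some factor $C$. Then $w'=g/(Cg')$ lies in $[C^{-2},1]$ on their common support and turns $g'$ into $g$.

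**Case 1: $K_\nu$ is not finite everywhere.** After a reflection, $K_\nu(r_0)=\infty$ for some $r_0>0$. By log-concavity, the density of $\nu$ satisfies $g_\nu(s+h)\ge e^{-r_0h}g_\nu(s)$ for all $h\ge0$.

Take $N=3$, with the origin interior to the triangle with vertices $a_1,a_2,a_3$. Every $y\in\mathbb R^2$ can be written as $\sum_jh_ja_j$ with $h_j\ge0$ and $\sum_jh_j=O(|y|)$. Let $X=\sum_ja_js_j$. Shifting the three sources gives $\operatorname{law}(X-y)\ge e^{-L|y|}\operatorname{law}(X)$ for all $y$, with $L$ locally bounded in the $a_j$. It follows that

$$e^{-L|y|}\operatorname{law}(X)\le\operatorname{law}(X+y)\le e^{L|y|}\operatorname{law}(X).$$

By (9), $Ee^{L\delta|s|}<\infty$ for small $\delta$. Integrate over $y=(0,\delta s)^\top$, and separately over $y=(\delta s,0)^\top$. Both models are then within a constant factor of $\operatorname{law}(X)$. The conditions used on $(a_1,a_2,a_3,\delta)$ hold on an open set.

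**Case 2: $K_\nu=\varphi+O(1)$ for a polynomial $\varphi$.** We may assume $\varphi(0)=0$. Let $\mathcal H$ be the finite-dimensional span of the polynomials $t\mapsto\varphi(a^\top t)$, $a\in\mathbb R^2$. Their partial derivatives with respect to $a$ also span $\mathcal H$, as is seen by integrating from $0$ to $a$. For some $N\ge2$, the map

$$\Psi(a_1,\dots,a_N)=\sum_{j=1}^N\varphi(a_j^\top t)\in\mathcal H$$

therefore has a surjective differential at some point $a^0$. After a small perturbation, the vectors of $a^0$ are pairwise nonparallel and off the axes.

By the submersion theorem, for every $a$ near $a^0$ and every small $\delta$, there is $a'$ near $a^0$ with

$$\Psi(a)+\varphi(\delta t_2)=\Psi(a')+\varphi(\delta t_1).$$

The forward model built from $a$ and the reverse model built from $a'$ thus have cumulant generating functions with bounded difference. Both have log-concave densities, so Lemma 4 completes the proof. ∎

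The two models in Theorem 5 have equal numbers of confounders and edges. Consequently, for a log-concave law $\nu$ and strict overlap, the graph conclusion of Theorem 3 holds for all generic models built from $\nu$ if and only if $\nu$ is strongly non-Gaussian.

Latent confounders are responsible for the obstructions that are far from Gaussian, at least for positive continuous densities.

**Proposition 2.** *Suppose that two models without confounders have positive continuous noise densities and give the same $\mu_S$ under strict overlap. If no noise density of the first is within a constant factor of a Gaussian density, then $B=B'$.*

*Proof.* Let $\ell_i$ and $\ell'_l$ be the log densities of the noise, and let $v_l^\top$ be the rows of $W'W^{-1}$. By Lemma 1,

$$\sum_i\ell_i(y_i)=\sum_l\ell'_l(v_l^\top y)+O(1)\quad\text{on }\mathbb R^p. \tag{11}$$

Let $J$ index the $v_l$ with at least two nonzero entries, and suppose that $J\ne\emptyset$. By Lemma 2 and Theorem 1, $\ell'_l=\varphi_l+O(1)$ for $l\in J$, with polynomials $\varphi_l$. Integrability makes their degrees positive and even and their leading coefficients negative.

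By (11), differences of $\sum_{l\in J}\varphi_l(v_l^\top y)$ in two distinct coordinates are bounded. This polynomial therefore has no mixed monomials. Let $k$ be the largest degree of the $\varphi_l$, and let $i\ne j$ lie in the support of a corresponding $v_l$. If $k\ge4$, the coefficient of $y_i^2y_j^{k-2}$ is negative. Hence $k=2$.

Since $J\ne\emptyset$, some coordinate axis contains none of the $v_l$. Restricting (11) to that axis shows that the corresponding $\ell_i$ is within a constant of a quadratic, contrary to the assumption. Thus $J=\emptyset$, and $W'$ is obtained by permuting and scaling the rows of $W$. Acyclicity and the unit diagonals give $W'=W$. ∎

## 5. Conclusion

We showed that the graph of a linear acyclic model can remain identifiable when latent confounders and selection bias are both present. Under any of the overlap and tail conditions (a)–(d), selection of otherwise arbitrary form adds no new coefficient matrix to the explanations with the fewest confounders. For generic coefficients, the sparsest of these explanations has the true graph. Under strict overlap, strong non-Gaussianity characterizes the log-concave laws for which this holds in every generic model.

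The information comes from the tails, and it can be expensive to collect. The rate is polynomial for bounded sources with enough mass near their endpoints, but it can be only logarithmic for unbounded sources. An efficient implementation of Algorithm 1, models that mix light and heavy tails, and selection that excludes some units entirely remain to be studied.
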